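# Leader-follower Tracking with a Physically Coupled Leader: Sharp Scaling of the Coupling Margin and the Control Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study consensus-type tracking for $N$ identical linear followers whose uncertain physical coupling, of bounded degree, also acts on the uncontrolled leader. The coupling channel is assumed to be controllable and observable. We ask what the reaction on the leader costs in a large network.

First, we fix a gain that is nominally stabilizing on all weighted undirected control graphs with a given degree bound and spectral gap. The coupling strength that it tolerates on all these graphs is independent of $N$ in order of magnitude if the leader is uncoupled, and is $N^{-\alpha+o(1)}$ otherwise. We determine the exponent $\alpha\in[0,1/2)$ exactly. It depends on the complex consensus region of the gain, although all graph eigenvalues are real.

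Second, we let the gain depend on the control graph. Consider stabilizable agents that are not asymptotically stable and satisfy a rank condition, which is automatic for a single input. For sufficiently weak coupling, the least adequate gain on every control graph has the order of the largest mean time for a random walk to reach the leader. Under a spectral gap, a gain of order $\log N$ is therefore sufficient, and on binary trees it is necessary.

**Keywords:** Large-scale systems, leader-follower tracking, integral quadratic constraints, robustness margin, scalability.

## 1 Introduction

Consensus protocols for identical linear agents are usually designed from the eigenvalues of a graph Laplacian. The gain is chosen so that these eigenvalues lie in a stability region computed from one agent (Pecora and Carroll, 1998; Li et al., 2010; Zhang et al., 2011). On undirected graphs, only a real interval has to be covered. Robustness to disturbances is likewise described by the smallest eigenvalue of the grounded Laplacian (Pirani et al., 2016). One therefore expects a design to remain valid in a growing network as long as the spectrum stays in a fixed interval.

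Cheng and Ugrinovskii (2015) treat agents that are also joined by uncertain physical links, described by integral quadratic constraints (IQCs). In their model these links may reach the leader. The leader has no control input, but its physical neighbors move it, and all followers must then track the resulting motion. They obtain sufficient conditions for tracking in the form of linear matrix inequalities (LMIs), which involve the number $N$ of followers explicitly. This raises the question of the present paper: *how much of the dependence on $N$ is unavoidable when the followers can move the leader?*

We give two answers, for a minimal coupling channel and followers of bounded physical degree. Theorem 1 gives the exact power of $N$ at which the coupling margin of a fixed gain decays, over weighted control graphs with a degree bound and a spectral gap. The exponent is always less than $1/2$. The Lyapunov functions behind the LMIs just mentioned cannot certify an exponent below $1/2$. Theorem 2 concerns stabilizable, non-Hurwitz agents under a rank condition and weak coupling. For each individual control graph, it determines the least adequate gain up to constant factors. The relevant graph parameter is a hitting time, which may exceed the inverse spectral gap by a factor of order $\log N$.

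Several related scaling effects are known. Tegling et al. (2022) show that fixed high-order protocols lose stability when Laplacian eigenvalues approach the origin. In Theorem 1 the eigenvalues stay away from the origin. Gorban et al. (2015) and Pade et al. (2017) show that a link back to the master node can impair synchronization in directed networks. The closest mechanism is the amplification of the leader's motion along asymmetric platoons (Tangerman et al., 2012; Herman et al., 2014). Our worst-case graphs are undirected, but their layers behave like such a platoon. Those papers bound the amplification from below on strings. Here we obtain matching upper and lower exponents for a stability margin, over a whole class of graphs and for multivariable agents.

The main tool is a bound on the $\ell_p$ numerical range of a grounded Laplacian. It refines the sector of Liskevich and Perelmuter (1995), see also Haase et al. (2016), by using the degree bound and the spectral gap together. The ellipses that appear are familiar as $\ell_p$ spectra of regular trees (Figà-Talamanca and Picardello, 1983); Bauer et al. (2012) study $\ell_p$ spectra of general graphs. To pass from amplification to instability, we use a normal-family argument of the kind in Sokal (2004).

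Section 2 states the problems, and Section 3 contains the main results. Section 4 simplifies the computation of the exponent. Section 5 treats coupled pendulums, and Section 6 concludes. Proofs are collected in the Appendix.

## 2 Problem Formulation and Preliminaries

### 2.1 Interconnection and control graphs

Node $0$ is the leader and nodes $1,\dots,N$ are the followers. The *physical graph* is a simple undirected graph on all nodes, with neighbor sets $S_i$. Every follower has at most $d$ physical neighbors, where $d\ge1$ is fixed. The leader has at most $d_0$.

The *control graph* is a connected undirected graph on the followers, with weights $a_{ij}=a_{ji}\ge0$ and Laplacian $\mathcal L^c$. The pinning weights $g_i\ge0$ are not all zero. The grounded Laplacian
$$H=\mathcal L^c+\operatorname{diag}(g_1,\dots,g_N)$$
is positive definite. Cheng and Ugrinovskii (2015) take all weights in $\{0,1\}$; we call such graphs *unweighted*.

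Fix $0<\underline\lambda<1$, and let $\mathcal H$ be the class of grounded Laplacians of any size such that
$$H_{ii}\le1\ \text{ for all } i,\qquad \lambda_{\min}(H)\ge\underline\lambda .$$
Any other degree bound reduces to this one by rescaling $H$ and the gain. For $H\in\mathcal H$, the matrix $P=I-H$ is symmetric and entrywise nonnegative, with row sums at most one. By the Perron–Frobenius theorem, the spectrum of $H$ lies in $[\underline\lambda,2-\underline\lambda]$.

Let $\mathbf 1$ be the vector of ones and $\mathbf 1_r$ the $r$th unit vector. For any control graph, put
$$\tau_i=(H^{-1}\mathbf 1)_i,\qquad \tau(H)=\max_i\tau_i .$$
Consider the random walk that jumps from $i$ to $j$ at rate $a_{ij}$ and to the leader at rate $g_i$. Then $\tau_i$ is its mean time to reach the leader from $i$.

### 2.2 Problem formulation

The subsystems and the protocol are
$$\dot x_i=Ax_i+B_1u_i+B_2\sum_{j\in S_i}\varphi_{ij}(x_j-x_i),\qquad i=0,\dots,N,$$
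$$u_0=0,\qquad u_i=-K\Big(\sum_{j=1}^N a_{ij}(x_j-x_i)+g_i(x_0-x_i)\Big),\quad i\ge1 .$$

**Assumption 1.** The $\varphi_{ij}$ are linear operators between $L_{2e}$ spaces. Along a common sequence $t_l\to\infty$, they satisfy
$$\int_0^{t_l}|\varphi_{ij}(y)|^2dt\le\delta^2\int_0^{t_l}|Cy|^2dt\qquad\text{for all }y\in L_{2e}.$$

We call $\delta$ the *coupling strength*. Let $\Xi_1(\delta)$ be the class of these families, and $\Xi_0(\delta)$ the subclass in which all $\varphi_{ij}$ coincide. A coupling is *constant* if $\varphi_{ij}(y)=\Delta Cy$ for one real matrix $\Delta$ with $\|\Delta\|\le\delta$. As in the original formulation, solutions are taken to exist on $[0,\infty)$.

**Assumption 2.** The pair $(A,B_2)$ is controllable and the pair $(C,A)$ is observable.

The errors $e_i=x_0-x_i$, with $e_0=0$, obey
$$\dot e=\mathcal Ae+(I\otimes B_2)w,\qquad \mathcal A=I\otimes A+H\otimes B_1K,\tag{1}$$
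$$w_i=-\sum_{k\in S_0}\varphi_{0k}(e_k)-\sum_{j\in S_i}\varphi_{ij}(e_i-e_j),\qquad i\ge 1.\tag{2}$$
The first sum in (2) is the reaction on the leader. It enters all $N$ error equations.

For weights $Q,R>0$, the consensus tracking cost is
$$\mathcal J=\int_0^\infty e'\big(H\otimes Q+H^2\otimes K'RK\big)e\,dt .$$
We say that $K$ *tolerates* $\delta$ on a given pair of graphs if $\sup_{\Xi(\delta)}\mathcal J<\infty$ for every initial state. With $\Xi=\Xi_0$ and $\Xi=\Xi_1$, this is the requirement of Problems 1 and 2 of Cheng and Ugrinovskii (2015). Our results hold for either choice, since we prove guarantees for $\Xi_1$ and obstructions within $\Xi_0$.

**Problem A.** For fixed $K$, let $\delta(N,d_0)$ be the supremum of the strengths tolerated on every pair of graphs with at most $N$ followers, $H\in\mathcal H$, and physical degree bounds $d,d_0$. How does $\delta(N,d_0)$ scale?

**Problem B.** For a given control graph, how large must $K$ be to tolerate a fixed strength on every physical graph whose degrees are all at most $d$?

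### 2.3 The consensus region and a family of ellipses

The *consensus region* of $K$ is the open set
$$\mathcal R=\{z\in\mathbb C:\ A+zB_1K\text{ is Hurwitz}\}.$$
Define $\nu_0>0$ by $\cosh\nu_0=1/(1-\underline\lambda)$, and put
$$\Lambda(\zeta)=\operatorname{arccosh}\frac{|\zeta-1|+|\zeta+1|}{2}.$$
Then $\Lambda(\cosh(a+\mathrm ib))=|a|$ for real $a,b$. For $0\le\theta<1$, let
$$E(\nu,\theta)=\{z:\ \Lambda((1-z)\cosh\nu)\le\theta\nu\},\qquad \Omega_\theta=\bigcup_{\nu\ge\nu_0}E(\nu,\theta).$$

The set $E(\nu,\theta)$ is a filled ellipse with center $1$ and semi-axes $\cosh(\theta\nu)/\cosh\nu$ and $\sinh(\theta\nu)/\cosh\nu$. It shrinks to its center as $\nu\to\infty$, so $\Omega_\theta$ is compact. The sets $\Omega_\theta$ increase from $\Omega_0=[\underline\lambda,2-\underline\lambda]$, and their union is the open disc $|z-1|<1$. Each minor semi-axis is at most $\theta$ and each focal segment lies in $\Omega_0$. Hence $\Omega_\theta$ lies within distance $\theta$ of $\Omega_0$.

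**Lemma 1.** *Let $H\in\mathcal H$, $2\le p<\infty$ and $\theta=1-2/p$. For every $z\notin\Omega_\theta$,*
$$\|(zI-H)^{-1}\|_{\ell_p\to\ell_p}\le1/\operatorname{dist}(z,\Omega_\theta).$$

The next lemma turns a large loop gain into an unstable pole. We write $\mathbb C_+$ for the open right half-plane.

**Lemma 2.** *Fix $s_0\in\mathbb C_+$ and $c',c'',\sigma>0$. If $D$ is large enough, then every holomorphic function $T$ on $\mathbb C_+$ satisfying*
$$|T|\le e^{c'D}\text{ on }\mathbb C_+,\qquad |T(s)|\le\tfrac12\text{ for }\operatorname{Re}s\ge\sigma,\qquad |T(s_0)|\ge e^{c''D}$$
*takes the value $-1$ in $\mathbb C_+$.*

## 3 The Main Results

### 3.1 The coupling margin of a fixed protocol

Without physical coupling, $K$ stabilizes (1) for all $H\in\mathcal H$ exactly when $\Omega_0\subset\mathcal R$. Indeed, graphs with one or two followers realize every eigenvalue in $\Omega_0$. For such a gain, define
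$$\theta_*=\sup\{\theta\in[0,1):\ \Omega_\theta\subset\mathcal R\},\qquad \alpha=\frac{1-\theta_*}{2}.\tag{3}$$

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and $\Omega_0\subset\mathcal R$.*

*(a) If the leader is uncoupled, the margin is uniform: $\inf_N\delta(N,0)>0$.*

*(b) For every $\varepsilon>0$ there are $c_1,c_2>0$ such that, for all $1\le d_0\le N$,*
$$\frac{c_1}{d_0}\Big(\frac{d_0}{N}\Big)^{\alpha+\varepsilon}\ \le\ \delta(N,d_0)\ \le\ \frac{c_2}{d_0}\Big(\frac{d_0}{N}\Big)^{\alpha-\varepsilon}.\tag{4}$$
*The upper bound is witnessed by a constant coupling that acts only on edges at the leader and produces an exponentially growing error.*

Part (a) is a routine small-gain statement, included for comparison. Part (b) gives $\delta(N,1)=N^{-\alpha+o(1)}$. It also shows that dynamic, time-varying and nonidentical couplings have the same exponent as constant ones.

The properties of $\Omega_\theta$ listed in Section 2.3 give the following consequence directly.

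**Corollary 1.** *We have $0\le\alpha<1/2$, and $\alpha=0$ if and only if $\mathcal R$ contains the open disc $|z-1|<1$. If $A$ has an eigenvalue in $\mathbb C_+$, then $\alpha>0$ for every gain with $\Omega_0\subset\mathcal R$.*

This disc is the Geršgorin disc used in designs for *directed* graphs. Once the leader can be moved, avoiding a power-law loss on $\mathcal H$ requires covering the same disc.

Theorems 1–4 of Cheng and Ugrinovskii (2015) all use a Lyapunov function of the form $\sum_ie_i'Xe_i$. No such function attains the rate in (4).

**Proposition 1.** *Under the hypotheses of Theorem 1, there is a constant $c$ with the following property. For every $N\ge2$, there are $H\in\mathcal H$ of size $N$ and a physical graph with one edge such that, if $\sum_ie_i'Xe_i$ is nonincreasing for some $X>0$ under all constant couplings of strength $\delta$, then $\delta\le cN^{-1/2}$.*

### 3.2 The least gain on a given control graph

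In this subsection the control graph is arbitrary and need not belong to $\mathcal H$.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, $(A,B_1)$ is stabilizable and $B_1$ has full column rank.*

*(a) There are a matrix $F$ and constants $\delta_0,\kappa>0$, depending only on $A,B_1,B_2,C,d$, with the following property. For every control graph and every $k\ge\kappa\,\tau(H)$, the gain $K=-kF$ tolerates $\delta_0$ on all physical graphs whose degrees are at most $d$. If the leader is uncoupled, $k\ge\kappa/\lambda_{\min}(H)$ suffices. If $\operatorname{range}B_2\subset\operatorname{range}B_1$, then $\delta_0$ can be prescribed arbitrarily, with $\kappa$ depending on it.*

*(b) Suppose that $A$ has an eigenvalue $s_0$ with $\operatorname{Re}s_0\ge0$ at which*
$$\begin{bmatrix}s_0I-A&B_1\\ C&0\end{bmatrix}\quad\text{has full column rank.}\tag{5}$$
*There is $c>0$, depending only on $A,B_1,B_2,C$, such that the following holds on every control graph. If $K$ tolerates $\delta>0$ when the physical graph is the single edge $\{0,r\}$, then*
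$$\|K\|\ge c\min(\delta,1)\,\tau_r .$$

**Remark 1.** Condition (5) holds if $C$ has full column rank. It also holds for single-input agents. To see this, suppose $(s_0I-A)v+B_1u=0$ and $Cv=0$. Multiplication by a left eigenvector of $A$ for $s_0$ gives $u=0$, by stabilizability. Observability then gives $v=0$.

Let $\mathcal T_D$ be the unweighted complete binary tree of depth $D\ge1$ whose leaves are the pinned nodes. It has $N=2^{D+1}-1$ followers.

**Corollary 2.** *Under all the hypotheses of Theorem 2, fix $0<\delta\le\delta_0$. The infimum of $\|K\|$ in Problem B lies between two positive multiples of $\tau(H)$, with constants independent of the control graph. Moreover,*
$$1\le\lambda_{\min}(H)\,\tau(H)\le1+\tfrac12\ln N .$$
*On $\mathcal T_D$ we have $\lambda_{\min}(H)\ge3-2\sqrt2$ and $\tau(H)=\log_2(N+1)$.*

Thus a bounded gain suffices on $\mathcal T_D$ when the leader is uncoupled. One physical link from the leader to the root raises the requirement to order $\log N$.

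## 4 Computation of the Exponent

Formula (3) involves only matrices of the size of one agent. When the consensus region is preserved by increasing the gain, a single value of $\nu$ decides.

**Theorem 3.** *Suppose that $\Omega_0\subset\mathcal R$ and $t\mathcal R\subset\mathcal R$ for all $t\ge1$. Then*
$$\alpha=\max\Big\{0,\ \frac12-\frac1{2\nu_0}\inf_{z\notin\mathcal R}\Lambda\Big(\frac{1-z}{1-\underline\lambda}\Big)\Big\}.$$

For instance, take scalar agents with $A=a\ge0$, $B_1=B_2=C=1$ and $K=-k$, where $k>a/\underline\lambda$. Then $\mathcal R=\{\operatorname{Re}z>a/k\}$ and
$$\alpha=\frac12\left(1-\frac{\operatorname{arccosh}\frac{1-a/k}{1-\underline\lambda}}{\operatorname{arccosh}\frac1{1-\underline\lambda}}\right).$$
Every exponent in $[0,1/2)$ therefore occurs.

## 5 Example

The worst-case graphs in the proof of Theorem 1 are weighted. We now show that, for the pendulums of Cheng and Ugrinovskii (2015), the exponent is attained by unweighted trees and one passive link. Their data are
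$$A=\begin{bmatrix}0&1\\-9.8&0\end{bmatrix},\qquad B_1=\begin{bmatrix}0\\-1\end{bmatrix},\qquad B_2=\begin{bmatrix}0\\1\end{bmatrix},\qquad C=\begin{bmatrix}0.5&0.5\end{bmatrix}.$$
A spring-damper corresponds to $\varphi(y)=\delta Cy$ with $0<\delta\le1$.

Let $K=[K_1\ K_2]$ with $K_1,K_2>0$. Consider control graphs with $H_{ii}\le3$ and $\lambda_{\min}(H)\ge3-2\sqrt2$. We apply the preceding results to $H/3$ and $3K$, so that $\nu_0=\frac12\ln2$.

The characteristic polynomial of $A+\lambda B_1K$ is $s^2+9.8+\lambda(K_1+K_2s)$. By the complex Routh–Hurwitz test, it is Hurwitz for $\lambda=|\lambda|e^{\mathrm i\beta}\ne0$ exactly when $\cos\beta>0$ and
$$9.8K_2^2\cos^2\beta+K_1K_2^2|\lambda|\cos\beta>K_1^2\sin^2\beta .\tag{6}$$
Hence Theorem 3 applies, and
$$\alpha=\sup_{\operatorname{Re}s\ge0}\Big[\frac12-\frac1{\ln2}\Lambda\Big(\frac{3-\lambda(s)}{2\sqrt2}\Big)\Big],\qquad \lambda(s)=-\frac{s^2+9.8}{K_1+K_2s}.\tag{7}$$
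The bracket is positive when $\lambda(s)$ lies inside the ellipse with center $3$ and semi-axes $3$ and $1$. The curve $\lambda(\mathrm i\omega)$ enters this ellipse at the origin as $\omega$ passes $\sqrt{9.8}$. So $\alpha>0$ for every such gain.

**Proposition 2.** *Let $0<\varepsilon<\alpha$. Use the control graph $\mathcal T_D$, and let the only physical link be a spring-damper between the leader and the root. For all sufficiently large $D$, the error system is exponentially unstable for every $\delta\in[N^{-\alpha+\varepsilon},1]$.*

By Theorem 1, the same networks tolerate strength $c_1N^{-\alpha-\varepsilon}$.

For $K=[10\ \ 1]$, the point $s=3.6\,\mathrm i$ gives $\lambda(s)\approx0.280-0.101\,\mathrm i$ and $\Lambda\approx0.120$ in (7), so $\alpha>0.32$. For well-damped gains the decay is slow, because (6) holds whenever $\operatorname{Re}\lambda>K_1/K_2^2$. For the gain $[23.85\ \ 40.05]$ of Cheng and Ugrinovskii (2015), this gives $0<\alpha<0.03$. Finally, $B_2=-B_1$, so Theorem 2 shows that a gain of order $\log N$ is necessary and sufficient to tolerate $\delta=1$ on these trees.

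## 6 Conclusions

When the followers act on the leader, a fixed spectral interval for the control graph no longer guarantees a uniform coupling margin. The worst-case margin of a fixed gain has the exponent (3). Under the hypotheses of Corollary 2, the gain needed to maintain a fixed margin is proportional to the hitting time $\tau(H)$.

We have not determined the subpolynomial factor in (4). For unweighted control graphs, the lower bound in (4) applies after rescaling, and Theorem 2 applies unchanged. Sharpness of the exponent within unweighted graphs has been shown only in the setting of Section 5.

## 7 Appendix

Below, $c$ denotes positive constants that may change from line to line. They do not depend on the graphs, $N$, $d_0$, $D$ or $t_l$. For a vector of signals $y=(y_i)$, we write $\|y\|_p$ for the $\ell_p$ norm of the numbers $\|y_i\|_{L_2[0,t_l]}$. Similarly, $|e(0)|_p$ is the $\ell_p$ norm of the numbers $|e_i(0)|$.

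### 7.1 Proof of Lemma 1

Let $x\in\mathbb C^N$ have unit $\ell_p$ norm. Put $y_j=|x_j|^{p/2}$, so that $y$ is a Euclidean unit vector. Write
$$x_j=y_j^{1-\theta}e^{\mathrm i\beta_j},\qquad x_j^\#=y_j^{1+\theta}e^{-\mathrm i\beta_j}.$$
Then $x^\#$ has unit dual norm and $\sum_jx_j^\#x_j=1$. Set $\zeta=\sum_{i,j}P_{ij}x_i^\#x_j$. Pairing with $x^\#$ gives
$$\|(zI-H)x\|_{\ell_p}\ge|z-(1-\zeta)|.$$
It therefore suffices to show that $1-\zeta\in\Omega_\theta$.

If $y'Py=0$, then $\zeta=0$ and we are done. Otherwise $y'Py=1/\cosh\nu$ for some $\nu\ge\nu_0$. For $i,j$ in the support of $y$, define
$$\pi_{ij}=P_{ij}y_iy_j\cosh\nu,\qquad \nu_{ij}=\ln(y_i/y_j).$$
The $\pi_{ij}$ are nonnegative and sum to one. Since $P$ is symmetric with row sums at most one,
$$\zeta\cosh\nu=\sum\pi_{ij}\cosh\big(\theta\nu_{ij}+\mathrm i(\beta_j-\beta_i)\big),$$
$$\sum\pi_{ij}\cosh\nu_{ij}=\cosh\nu\sum P_{ij}\frac{y_i^2+y_j^2}{2}\le\cosh\nu .$$

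The function $\cosh\Lambda$ is convex on $\mathbb C$. The map $\cosh a\mapsto\cosh(\theta a)$ is nondecreasing and concave on $[1,\infty)$, because its derivative $\theta\sinh(\theta a)/\sinh a$ is nonnegative and nonincreasing in $a>0$. Two applications of Jensen's inequality give
$$\cosh\Lambda(\zeta\cosh\nu)\le\sum\pi_{ij}\cosh(\theta\nu_{ij})\le\cosh(\theta\nu).$$
Thus $1-\zeta\in E(\nu,\theta)$. ∎

### 7.2 Proof of Lemma 2

Suppose there are counterexamples $T_D$ along a sequence $D\to\infty$. The functions $h_D=D^{-1}\ln|1+T_D|$ are harmonic on $\mathbb C_+$ and uniformly bounded above. They tend to zero on $\operatorname{Re}s>\sigma$. By Harnack's inequality, a subsequence converges locally uniformly to a harmonic function. This limit vanishes on an open set, and hence on all of $\mathbb C_+$. That contradicts $\liminf h_D(s_0)\ge c''$. ∎

### 7.3 Proof of Theorem 1: the lower bounds

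Choose $\theta\in(0,\theta_*)$ so that $1/p=(1-\theta)/2\le\alpha+\varepsilon$. The compact set $\Omega_\theta$ lies in the open set $\mathcal R$. Fix a cycle $\Gamma$ in $\mathcal R\setminus\Omega_\theta$ that winds once around each point of $\Omega_\theta$.

For $z\in\Gamma$, let $y^z$ solve the decoupled equations
$$\dot y_i^z=(A+zB_1K)y_i^z+B_2w_i,\qquad y_i^z(0)=e_i(0).$$
These systems are exponentially stable, uniformly on $\Gamma$. Hence $\|y^z\|_p\le c(|e(0)|_p+\|w\|_p)$. Diagonalizing $H$ and applying Cauchy's formula gives
$$e=\frac1{2\pi\mathrm i}\oint_\Gamma\big((zI-H)^{-1}\otimes I\big)y^z\,dz .$$

A matrix has the same norm on Hilbert-space-valued $\ell_p$ as on scalar $\ell_p$ (Marcinkiewicz and Zygmund, 1939). To verify this, pair the entries with a standard complex Gaussian vector in their span, apply the scalar bound, and take $p$th moments. Lemma 1 now yields
$$\|e\|_p\le c\big(|e(0)|_p+\|w\|_p\big).\tag{8}$$

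By Hölder's inequality, the first sum in (2) has $L_2$ norm at most $\delta\|C\|d_0^{1-1/p}\|e\|_p$, and it occurs in at most $N$ components. The physical adjacency matrix of the followers has row and column sums at most $d$. Therefore
$$\|w\|_p\le\delta\|C\|\big(2d+N^{1/p}d_0^{1-1/p}\big)\|e\|_p.\tag{9}$$

If $\delta(2d+N^{1/p}d_0^{1-1/p})$ is below a fixed constant, then (8) and (9) give $\|e\|_p\le c|e(0)|_p$. Letting $t_l\to\infty$ bounds $\mathcal J$ uniformly over $\Xi_1(\delta)$. For $d_0=0$, this proves (a). For $d_0\ge1$ we have $N^{1/p}d_0^{1-1/p}=d_0(N/d_0)^{1/p}\ge1$, and the lower bound in (4) follows. ∎

### 7.4 Proof of Theorem 1: the upper bound

Put
$$W(s,z)=C(sI-A-zB_1K)^{-1}B_2,\qquad \chi(s,z)=\det(sI-A-zB_1K).$$
The realization $(A+zB_1K,B_2,C)$ is minimal at $z=0$, and hence for all but finitely many $z$.

**Step 1: a bound of order $1/d_0$.** Fix $z_1\in(\underline\lambda,1)$ at which the realization is minimal. Then $W(s_1,z_1)\ne0$ for some real $s_1>0$. Choose a real $\Delta_1$ such that $I+\Delta_1W(s_1,z_1)$ is singular.

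Take $d_0$ followers, all linked physically to the leader, and let
$$H=I-(1-z_1)\mathbf 1\mathbf 1'/d_0,\qquad \Delta=\Delta_1/(d_0+1).$$
The subspace of equal errors is invariant. The dynamics on it have matrix $A+z_1B_1K-B_2\Delta_1C$, which has the eigenvalue $s_1$. Hence $\delta(N,d_0)\le c/d_0$. It remains to treat the case where $\varepsilon<\alpha$ and $N/d_0$ is large.

**Step 2: choice of a pole.** By (3), there are $z_0\notin\mathcal R$ and $\nu\ge\nu_0$ with
$$\eta:=\Lambda((1-z_0)\cosh\nu)<(\theta_*+\varepsilon)\nu.\tag{10}$$
There is $s_0$ with $\operatorname{Re}s_0\ge0$ and $\chi(s_0,z_0)=0$, whereas $\chi(s_0,1)\neq0$. By Rouché's theorem, every neighborhood of $(s_0,z_0)$ contains infinitely many zeros $(s,z)$ of $\chi$ with $s\in\mathbb C_+$.

The realization is nonminimal at only finitely many zeros of $\chi$. Write each entry of $W$ as a ratio of coprime polynomials in $(s,z)$. By Bézout's theorem, its numerator and denominator have finitely many common zeros. We may therefore move $(s_0,z_0)$ to a zero of $\chi$ outside these finite sets, with $s_0\in\mathbb C_+$ and with (10) still valid.

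By minimality, some entry $W_{ab}(\cdot,z_0)$ has a pole at $s_0$. Its denominator vanishes at $(s_0,z_0)$, so its numerator does not. The denominator divides $\chi$. Thus the rational function
$$f(z)=W_{ab}(s_0,z)$$
has a pole at $z_0$ and none in $\Omega_0$. Since $z_0\notin\Omega_0$, we have $\eta>0$.

Choose $\mu<\nu$ with $\eta<(\theta_*+\varepsilon)\mu$, and put $\gamma=2\mu(\alpha-\varepsilon)>0$. Then
$$\mu-\eta-\gamma>\varepsilon\mu.\tag{11}$$

**Step 3: the graphs.** Let $n_j=\lceil e^{2\mu j}\rceil$ and $\beta=1/(2\cosh\nu)$. Since $2\beta\cosh\mu<1$, we can choose $\beta_j\in(0,\beta]$, equal to $\beta$ for all large $j$, such that
$$\beta_j\sqrt{n_{j+1}/n_j}+\beta_{j-1}\sqrt{n_{j-1}/n_j}\le1\qquad(j\ge0).\tag{12}$$
The second term is absent for $j=0$.

For $0\le k\le D$, put $m_j=n_{\min(j,k)}$ and take layers $V_0,\dots,V_D$ with $|V_j|=d_0m_j$. Join each node of $V_j$ to each node of $V_{j+1}$ with weight $\beta_j/(d_0\sqrt{m_jm_{j+1}})$. Every weighted degree is at most one: this follows from (12) for $j<k$ and from $2\beta<1$ for $j\ge k$. Choose the pinning weights so that $H_{ii}=1$.

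Let $J$ be the tridiagonal matrix indexed by $0,\dots,D$, with unit diagonal and off-diagonal entries $-\beta_j$. It depends on neither $k$ nor $d_0$. If the columns of $U$ are the normalized indicators of the layers, then
$$I-H=U(I-J)U',\qquad \|I-J\|\le2\beta\le1-\underline\lambda .$$
So $H\in\mathcal H$. The number of followers is at most $c_3d_0e^{2\mu D}$, for a fixed $c_3$.

Link the leader physically to the $d_0$ nodes of $V_0$, and use no other physical edges. Let $\Delta$ have the single nonzero entry $\Delta_{ba}=e^{-\gamma D}/d_0$. Errors that are constant on each layer form an invariant subspace. On it, the scalar loop transfer function is
$$T_k(s)=e^{-\gamma D}\Big(\sum_{j=0}^D\sqrt{m_j}\,[W_{ab}(s,J)]_{0j}+\frac1{d_0}[W_{ab}(s,J)]_{00}\Big).$$
Every zero of $1+T_k$ in $\mathbb C_+$ is an eigenvalue of the closed loop.

**Step 4: one of these loops has large gain.** Put $F_j=[f(J)]_{0j}$ and $M=e^{\gamma D}\max_k|T_k(s_0)|$. Subtracting consecutive loops gives
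$$e^{\gamma D}\big(T_k(s_0)-T_{k-1}(s_0)\big)=\big(\sqrt{n_k}-\sqrt{n_{k-1}}\big)\sum_{j=k}^DF_j .$$
For large $k$, we have $\sqrt{n_k}-\sqrt{n_{k-1}}\ge ce^{\mu k}$. Taking differences of the tail sums, we get $|F_j|\le cMe^{-\mu j}$ for all $j\le D$ beyond a fixed index.

Divide the reduced denominator of $f$ by $z-z_0$ and normalize. This gives polynomials $q,\tilde q$ such that
$$f(z)q(z)=\frac1{z-z_0}+\tilde q(z).$$
Since $J$ is tridiagonal, $[\tilde q(J)]_{0D}=0$ for large $D$, and $[q(J)]_{jD}=0$ for $j<D-\deg q$. Also $\|q(J)\|\le\max_{\Omega_0}|q|$. Consequently
$$\big|[(J-z_0I)^{-1}]_{0D}\big|=\Big|\sum_jF_j[q(J)]_{jD}\Big|\le cMe^{-\mu D}.\tag{13}$$

The leading principal minors of $J-z_0I$ eventually satisfy $y_{j+1}=(1-z_0)y_j-\beta^2y_{j-1}$. By the definition of $\eta$, the characteristic roots of this recurrence have moduli $\beta e^{\pm\eta}$. Thus $|\det(J-z_0I)|\le c\beta^De^{\eta D}$, and Cramer's rule gives
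$$\big|[(J-z_0I)^{-1}]_{0D}\big|=\frac{\beta_0\cdots\beta_{D-1}}{|\det(J-z_0I)|}\ge ce^{-\eta D}.\tag{14}$$
By (11), (13) and (14), some $k$ satisfies $|T_k(s_0)|\ge ce^{\varepsilon\mu D}$. Fix this $k$.

**Step 5: instability.** The function $W$ is bounded on $\mathbb C_+\times\Omega_0$, and $J$ is symmetric with spectrum in $\Omega_0$. By the Cauchy–Schwarz inequality, $|T_k|\le ce^{\mu D}$ on $\mathbb C_+$.

In the norm $\max_i|e_i|$, the matrix $\mathcal A$ has norm at most $\|A\|+2\|B_1K\|$. In the original coordinates, the input of the loop enters each node with a coefficient at most $2$. A Neumann series therefore gives $|T_k(s)|\le1/2$ for $|s|$ beyond a fixed constant.

By Lemma 2, the closed loop has an eigenvalue in $\mathbb C_+$ for all large $D$, uniformly in $d_0$. Take the largest $D$ with $c_3e^{2\mu D}\le N/d_0$. Then
$$d_0\,\delta(N,d_0)\le e^{-\gamma D}\le c\,(d_0/N)^{\alpha-\varepsilon}.\qquad∎$$

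### 7.5 Proof of Proposition 1

Take $z_1$ from Step 1, the matrix $H=I-(1-z_1)\mathbf 1\mathbf 1'/N$, and the physical edge $\{0,1\}$. Normalize $\|X\|=1$. The choice $\Delta=0$ gives $XA_1+A_1'X\le0$, where $A_1=A+z_1B_1K$.

For any $X\ge0$ satisfying this inequality, $\ker X$ is $A_1$-invariant. Since $(A_1,B_2)$ is controllable, $XB_2=0$ would force $X=0$. By compactness, $\|XB_2\|\ge c$.

Now let $Z=(\mathbf 1+\mathbf 1_1)\mathbf 1_1'\otimes XB_2\Delta C$. Using both $\Delta$ and $-\Delta$ gives $\|Z+Z'\|\le2\|\mathcal A\|\le c$. The submatrix of $Z+Z'$ in block rows $2,\dots,N$ and block column $1$ has norm $\sqrt{N-1}\,\|XB_2\Delta C\|$. Maximizing over $\|\Delta\|\le\delta$ yields $\sqrt{N-1}\,\delta\|XB_2\|\|C\|\le c$. ∎

### 7.6 Proof of Theorem 2

**(a)** We use the standard high-gain decomposition (Young et al., 1977). Let $X>0$ solve $A'X+XA-XB_1B_1'X+I=0$, and put
$$F=(B_1'XB_1)^{-1}B_1'X,\qquad \Pi=I-B_1F .$$
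Then $FB_1=I$, $\Pi B_1=0$, and $\Pi$ projects onto $\ker F$. For $\xi\in\ker F$, we have $2\xi'X\Pi A\xi=2\xi'XA\xi=-|\xi|^2$. Hence $\Pi A$ is Hurwitz on $\ker F$.

Write $e_i=\xi_i+B_1\sigma_i$, where $\xi_i=\Pi e_i$ and $\sigma_i=Fe_i$. With $K=-kF$,
$$\dot\xi_i=\Pi A\xi_i+\Pi AB_1\sigma_i+\Pi B_2w_i,$$
$$\dot\sigma=-k(H\otimes I)\sigma+(I\otimes FA)e+(I\otimes FB_2)w .$$
The first equation gives
$$\|\xi\|_\infty\le c\big(|e(0)|_\infty+\|\sigma\|_\infty+\|\Pi B_2\|\|w\|_\infty\big).$$
The matrix $e^{-kHt}$ is entrywise nonnegative. Its $i$th row sum is at most one and has integral $\tau_i/k$ over $[0,\infty)$. Writing $\tau=\tau(H)$, Young's inequality gives
$$\|\sigma\|_\infty\le c\sqrt{\tau/k}\,|e(0)|_\infty+c(\tau/k)\big(\|e\|_\infty+\|w\|_\infty\big).$$
By (2), $\|w\|_\infty\le3d\delta\|C\|\|e\|_\infty$. Combining these bounds,
$$\|e\|_\infty\le c\big(1+\sqrt{\tau/k}\big)|e(0)|_\infty+c\big[(1+\delta)\tau/k+\delta\|\Pi B_2\|\big]\|e\|_\infty .$$
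Choose $\delta_0$ and then $\kappa$ so that the last coefficient is at most $1/2$, and let $t_l\to\infty$. If $\operatorname{range}B_2\subset\operatorname{range}B_1$, then $\Pi B_2=0$ and any $\delta_0$ is allowed.

For an uncoupled leader, repeat the argument with $\|\cdot\|_2$. Now $\|w\|_2\le2d\delta\|C\|\|e\|_2$ and $\|e^{-kHt}\|=e^{-k\lambda_{\min}(H)t}$. Thus $1/\lambda_{\min}(H)$ replaces $\tau$.

**(b)** Zero coupling is admissible, so $\mathcal A$ is Hurwitz. Put
$$\mathcal B=(\mathbf 1+\mathbf 1_r)\otimes B_2,\qquad \mathcal C=\mathbf 1_r'\otimes C,\qquad T(s)=\mathcal C(sI-\mathcal A)^{-1}\mathcal B .$$

We first show that $\|T\|_{H_\infty}\le1/\delta$. Suppose not. The necessity part of the small gain theorem (Zhou et al., 1996, Theorem 9.1) gives a stable, proper, real-rational $\Delta(s)$ of norm at most $\delta$ such that $\det(I+\Delta T)$ vanishes in the closed right half-plane. With zero initial state, $\Delta(s)C$ defines a coupling in $\Xi_0(\delta)$. The Laplace transform of the error is then
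$$(sI-\mathcal A+\mathcal B\Delta(s)\mathcal C)^{-1}e(0).$$
This inverse has a pole in the closed right half-plane. So $e\notin L_2$ for some $e(0)$, a contradiction.

Let $\psi^*A=s_0\psi^*$ with $\psi\neq0$. By controllability, there is a vector $b$ with $\psi^*B_2b=1$. The blocks of $v=(s_0I-\mathcal A)^{-1}\mathcal Bb$ satisfy
$$(s_0I-A)v_i-B_1K\sum_jH_{ij}v_j=(\mathbf 1+\mathbf 1_r)_i\,B_2b.\tag{15}$$
Also $|Cv_r|=|T(s_0)b|\le|b|/\delta$. This bound, equation (15) for $i=r$, and condition (5) give $|v_r|\le c(1+1/\delta)$, with $c$ independent of $K$ and $H$.

Multiply (15) by $\psi^*$. The numbers $\zeta_j=-\psi^*B_1Kv_j$ satisfy $H\zeta=\mathbf 1+\mathbf 1_r$. Hence
$$\tau_r\le\tau_r+(H^{-1})_{rr}=\zeta_r\le c\,\|K\|\,(1+1/\delta).\qquad∎$$

### 7.7 Proof of Corollary 2

The first assertion follows from Theorem 2, with $r$ chosen to maximize $\tau_r$.

Since $H^{-1}$ is entrywise nonnegative, $\tau(H)$ is its $\ell_\infty$ operator norm. It is therefore at least $1/\lambda_{\min}(H)$. For the upper bound, integrate
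$$(e^{-Ht}\mathbf 1)_i\le\min\{1,\sqrt N e^{-\lambda_{\min}(H)t}\}.$$

On $\mathcal T_D$, the vector with value $D+2-j-2^{-j}$ at depth $j$ solves $Hy=\mathbf 1$. Its maximum is $D+1$, attained at the root. The positive vector with value $2^{-j/2}$ at depth $j$ satisfies $Hy\ge(3-2\sqrt2)y$ entrywise. Pairing it with a positive eigenvector for $\lambda_{\min}(H)$ gives the eigenvalue bound. ∎

### 7.8 Proof of Theorem 3

Fix $0<\theta<1$, and put
$$a=\frac{\cosh(\theta\nu)}{\cosh\nu},\qquad b=\frac{\sinh(\theta\nu)}{\sinh\nu}.$$
Substitute $z=te^{\mathrm i\beta}$, $t>0$, into the equation of the ellipse $E(\nu,\theta)$. The resulting quadratic shows that this ray meets the ellipse exactly when $\cos\beta>0$ and $|\sin\beta|\le b$. The first intersection is at
$$t=\frac{1-a^2}{\cos\beta+a\sqrt{1-b^{-2}\sin^2\beta}} .$$
Both $a$ and $b$ decrease with $\nu$. Hence a ray that meets $E(\nu,\theta)$ for some $\nu\ge\nu_0$ meets $E(\nu_0,\theta)$ no later. By the hypothesis on $\mathcal R$, we have $\Omega_\theta\subset\mathcal R$ if and only if $E(\nu_0,\theta)\subset\mathcal R$. The formula now follows from (3). ∎

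### 7.9 Proof of Proposition 2

Let $r$ be the root. The loop transfer function is $\delta T$, where
$$T(s)=\frac{1+s}{2(K_1+K_2s)}\,\mathbf 1_r'(H-\lambda(s)I)^{-1}(\mathbf 1+\mathbf 1_r).$$
By (7), there is $s_0\in\mathbb C_+$ such that $\lambda=\lambda(s_0)$ and $\eta=\Lambda((3-\lambda)/(2\sqrt2))$ satisfy
$$\tfrac12-\eta/\ln2>\alpha-\varepsilon .$$
Here $\lambda\notin[0,\infty)$. Thus $\eta>0$, and $(H-\lambda I)^{-1}$ is bounded in Euclidean norm, uniformly in $D$.

The indicator of the leaves is $g=H\mathbf 1$, so
$$(H-\lambda I)^{-1}\mathbf 1=\lambda^{-1}\big((H-\lambda I)^{-1}g-\mathbf 1\big).$$
In the basis of normalized level indicators, $H$ acts as the tridiagonal matrix $J$ with diagonal $(2,3,\dots,3,2)$ and off-diagonal entries $-\sqrt2$. The argument for (14), with $\beta=\sqrt2$, gives
$$|\mathbf 1_r'(H-\lambda I)^{-1}g|=2^{D/2}\big|[(J-\lambda I)^{-1}]_{0D}\big|\ge c\,2^{D/2}e^{-\eta D}.$$
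The remaining terms of $T(s_0)$ are bounded. Hence $|T(s_0)|\ge cN^{1/2-\eta/\ln2}$ for large $D$.

As in Step 5, $|T|\le c\sqrt N$ on $\mathbb C_+$, and $|T(s)|\le1/2$ for $|s|$ beyond a fixed constant. Lemma 2 therefore applies to $\delta T$, uniformly for $\delta\in[N^{-\alpha+\varepsilon},1]$. ∎
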